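\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cemp}{c_{\mathrm{emp}}}

\title{On the Uniform Convergence of the Calibration Measure:\\
A Short Proof with the Optimal Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gao, Parameswaran and Peng that the
empirical calibration measure converges uniformly over a class of classifiers.
The proof consists of one pointwise identity and one use of the textbook
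Rademacher bound. It bounds the uniform deviation by
$3R+\sqrt{2\ln(2/\delta)/n}$, where $R$ is the expected Rademacher complexity
of the thresholded classifiers. The original argument gives
$4R+2\sqrt{2\ln(8/\delta)/n}$, although the theorem was printed with $2R$ in
place of $4R$. We show by a finite example that the printed version is false,
and that no coefficient below $3$ is possible. The short proof thus gives the
theorem with the best leading constant for which it is true.
\end{abstract}

\section{Introduction}

A classifier that outputs probabilities is calibrated when its outputs agree
with the frequencies of the labels. In practice this agreement is checked on a
sample, often the one used for training. One then needs to know whether
calibration on the sample carries over to the underlying distribution.

Gao, Parameswaran and Peng (2017) introduced a measure of calibration for this
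purpose. Their main theorem bounds its estimation error, uniformly over a
hypothesis class and with no assumption on the distribution. In this paper we
simplify the proof of that theorem and determine its correct leading constant.

\medskip\noindent\textbf{Summary of Notation}

\begin{itemize}
\item $\cP$ is a distribution on $\cX\times\{\pm1\}$, and
$D=((X_i,Y_i))_{i=1}^n$ is an i.i.d.\ sample from it. As in Gao et al., $\cX$
is discrete, so no measurability questions arise. Throughout, $0<\delta<1$.
\item For a function $g(x,y)$ we write $\cP g=\E\, g(X,Y)$ and
$\cP_n g=\frac1n\sum_i g(X_i,Y_i)$.
\item With $\sigma$ uniform on $\{\pm1\}^n$, the Rademacher complexity of a
class $\cG$ is
\[
R_D(\cG)=\frac1n\,\E_\sigma\sup_{g\in\cG}\sum_{i=1}^n\sigma_i\,g(X_i,Y_i).
\]
This is the normalization that Gao et al.\ use.
\item $\cF$ is a nonempty set of \emph{fuzzy classifiers} $f:\cX\to[0,1]$, and
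\[
\cH=\{\one_{p_1<f(x)\le p_2}: f\in\cF,\ p_1,p_2\in\mathbb R\},
\qquad R=\E_D R_D(\cH).
\]
\end{itemize}

\noindent\textbf{The Calibration Measure and Its Convergence}

\begin{definition}
The \emph{residual} of $f$ on an interval $I=(p_1,p_2]$ is the function
\[
g_{f,I}(x,y)=(\one_{y=1}-f(x))\,\one_{f(x)\in I}\in[-1,1].
\]
The calibration measure, its empirical version and their uniform deviation are
\[
c(f)=\sup_I|\cP g_{f,I}|,\qquad
\cemp(f,D)=\sup_I|\cP_n g_{f,I}|,\qquad
\Delta=\sup_{f\in\cF}|c(f)-\cemp(f,D)|.
\]
\end{definition}

Theorem~2 of Gao et al.\footnote{We refer throughout to the conference version,
arXiv:1506.03018. We have not compared it with the text of the later journal
version.} is printed as the implication
\begin{equation}\label{eq:printed}
R+\sqrt{\frac{2\ln(8/\delta)}{n}}<\frac\epsilon2
\quad\Longrightarrow\quad \Pr(\Delta>\epsilon)<\delta .
\end{equation}
Their proof quotes a bound in which the Rademacher complexity has coefficient
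$2$, and its last step applies that bound with coefficient $1$. What the
argument establishes is
\begin{equation}\label{eq:proved}
2R+\sqrt{\frac{2\ln(8/\delta)}{n}}<\frac\epsilon2
\quad\Longrightarrow\quad \Pr(\Delta>\epsilon)<\delta .
\end{equation}

We do not prove \eqref{eq:printed} for all classes, because it is false. We
prove that, for every $\cF$ and $\cP$, the same conclusion holds whenever
\[
3R+\sqrt{2\ln(2/\delta)/n}<\epsilon .
\]
This improves both terms of \eqref{eq:proved}, and the coefficient $3$ cannot
be lowered.

The original proof splits the residual into a label term and a prediction term.
It introduces a function class for each, and compares each class with $\cH$ by
a separate argument, one of which needs a second family of random signs and
Jensen's inequality. It then combines two deviation bounds. Our proof uses one
class and one deviation bound. In place of the two comparisons it has a single
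inequality, valid for every sample and every sign vector.

\medskip\noindent\textbf{Paper Outline}

Section~\ref{sec:motivation} rules out coefficients below $3$
(Theorem~\ref{thm:lower}) and explains the identity behind the proof.
Section~\ref{sec:main} states the convergence theorem
(Theorem~\ref{thm:main}) and its consequences. The proofs are in the appendix.
The proof of Theorem~\ref{thm:main} uses no other result of this paper and can
be read first.

\medskip\noindent\textbf{Related Work}

The closest work is Gao et al.\ (2017), whose proof is the only earlier one we
know for general $\cF$. From it we keep the reduction to a Rademacher bound and
the use of the formula $f=\int_0^1\one_{f>t}\,dt$ to pass to thresholded
classifiers. Absorbing $\pm1$ labels into the random signs is a standard step
in the analysis of the zero-one loss (Mohri et al., 2018, Lemma~3.4). Our
contributions are the centered identity, which lets these two devices handle
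the whole residual at once, and the example showing that the resulting
constant is optimal.

Rossellini et al.\ (2025) study the same measure under the name Cutoff
Calibration Error. They also work directly with residuals, and obtain
$O(n^{-1/2})$ bounds for a fixed classifier and for isotonic regression.
B{\l}asiok et al.\ (2023) and Hegazy et al.\ (2025) use Rademacher complexity
to estimate related measures for a fixed classifier. Shabat et al.\ (2020)
prove uniform convergence for a bucketed multicalibration error.

\section{The Leading Constant: Impossibility Result \& Motivation}
\label{sec:motivation}

\subsection{Impossibility result for coefficients below $3$}

We first determine how strong a statement one can hope to prove.

\begin{theorem}\label{thm:lower}
For every $0<\eta<1/3$ and $n\ge1$ there are a finite $\cX$, a distribution
$\cP$ and a finite class $\cF$ such that $R\le\eta/2+\sqrt{11/n}$ and, for
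all $s>0$,
\[
\Pr\Big(\Delta>(3-6\eta)\frac\eta2-\frac1n-s\Big)\ge1-\frac1{ns^2}.
\]
\end{theorem}

The construction is given in the appendix. To see what it rules out, fix
$0\le\kappa<3$ and any sequence $r_n\to0$. Choose $\eta$ with $3-6\eta>\kappa$
and put $s=n^{-1/4}$. On these instances,
$\Pr(\Delta>\kappa R+r_n)\to1$. Hence no distribution-free bound with a
vanishing remainder can have a coefficient below $3$.

\subsection{The printed statement on a concrete instance}

\begin{example}
Take $\eta=1/12$, $n=10^6$, $\epsilon=0.1$ and $\delta=0.01$. The instance of
Theorem~\ref{thm:lower} satisfies
\[
R+\sqrt{2\ln(8/\delta)/n}<0.0417+0.0034+0.0037<\epsilon/2,
\]
so \eqref{eq:printed} would give $\Pr(\Delta>0.1)<0.01$. However,
$(3-6\eta)\eta/2=5/48>0.1041$, and the choice $s=0.004$ gives
$\Pr(\Delta>0.1)\ge15/16$.
\end{example}

\subsection{The motivation of the proof}

The difficulty with the residual is the factor $\one_{y=1}-f$, which varies
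with the classifier and depends on the label. Centering both of its terms at
$1/2$ gives
\[
2(\one_{y=1}-f)\;=\;y\;+\;(1-f)\;-\;f .
\]
The first term on the right is a sign, and multiplying by a sign does not
change Rademacher complexity. The quantities $1-f$ and $f$ are the
probabilities that a uniform threshold lies above and below $f$. Cutting an
interval at a threshold leaves two intervals, so these two terms lead back to
$\cH$ as well. Each of the three terms therefore costs one copy of $R$. The
factor $2$ on the left matches the factor $2$ in the Rademacher bound, and the
total is $3R$.

\section{Uniform Convergence with the Optimal Leading Constant}
\label{sec:main}

\subsection{The Convergence Result}

\begin{theorem}\label{thm:main}
For every distribution $\cP$ and every set $\cF$ of fuzzy classifiers, with
probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{f\in\cF}|c(f)-\cemp(f,D)|\;\le\;
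3\,\E_DR_D(\cH)+\sqrt{\frac{2\ln(2/\delta)}{n}} .
\end{equation}
If the right side is less than $\epsilon$, then $\Pr(\Delta>\epsilon)<\delta$.
\end{theorem}

The proof is in the appendix, as are the proofs of the two claims below.

\subsection{Applications of Theorem~\ref{thm:main}}

\subsubsection{Recovering the original theorem}

\begin{claim}\label{clm:recover}
Implication \eqref{eq:proved} always holds. Implication \eqref{eq:printed}
holds whenever $R\le\sqrt{2\ln(8/\delta)/n}$.
\end{claim}

Bartlett and Mendelson (2002) define Rademacher complexity with a factor $2/n$
and an absolute value, so their quantity is at least $2R$. If
\eqref{eq:printed} is read with their normalization, it follows from
\eqref{eq:proved}, and hence from Theorem~\ref{thm:main}, for every class.

\subsubsection{Validation and monotone recalibration}

Gao et al.\ apply their theorem to a single classifier on a validation set,
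and to isotonic regression. In both settings their printed constants are valid.

\begin{claim}\label{clm:monotone}
Fix a fuzzy classifier $f_0$, and suppose that every member of $\cF$ has the
form $\varphi\circ f_0$ with $\varphi:[0,1]\to[0,1]$ nondecreasing. Then
\eqref{eq:printed} holds, and with probability at least $1-\delta$,
\[
\Delta\le\frac{6+\sqrt{2\ln(2/\delta)}}{\sqrt n}.
\]
\end{claim}

For these two settings the rate $n^{-1/2}$ appears in Rossellini et al.\
(2025), who also allow labels in $[0,1]$.

\section{Conclusion}

Twice a calibration residual is an average of sums of three signed interval
classifiers. Together with the standard Rademacher bound, this observation
proves the uniform convergence of the calibration measure. The resulting
coefficient $3$ is optimal, and it should replace the coefficient $2$ implicit
in the printed theorem. Conclusions that rely only on the order of convergence
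are unaffected by the correction.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item P.~L. Bartlett and S.~Mendelson (2002). Rademacher and Gaussian
complexities: risk bounds and structural results. \emph{JMLR} 3, 463--482.
\item J.~B{\l}asiok, P.~Gopalan, L.~Hu and P.~Nakkiran (2023). A unifying
theory of distance from calibration. \emph{STOC}, 1727--1740.
\item Y.~Gao, A.~Parameswaran and J.~Peng (2017). On the interpretability of
conditional probability estimates in the agnostic setting. \emph{AISTATS},
PMLR 54, 1367--1374; arXiv:1506.03018. Journal version: \emph{Electronic
Journal of Statistics} 11(2).
\item M.~Hegazy, M.~I. Jordan and A.~Dieuleveut (2025). Scalable utility-aware
multiclass calibration. arXiv:2510.25458.
\item M.~Mohri, A.~Rostamizadeh and A.~Talwalkar (2018). \emph{Foundations of
Machine Learning}, 2nd edition. MIT Press.
\item R.~Rossellini, J.~A. Soloff, R.~F. Barber, Z.~Ren and R.~Willett (2025).
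Can a calibration metric be both testable and actionable? arXiv:2502.19851.
\item E.~Shabat, L.~Cohen and Y.~Mansour (2020). Sample complexity of uniform
convergence for multicalibration. arXiv:2005.01757.
\end{list}

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use the familiar device of a class that can memorize the sample. Let $\cX$
consist of five regions of $n^2$ points each. Within a region, the points are
equally likely and share one label. The table gives the masses, the labels and
two classifiers $f_0,f_1$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
Region & Mass & Label & $f_0$ & $f_1$\\
\midrule
$A_1$ & $\eta/2$     & $+1$ & $\eta$   & $2\eta$\\
$A_2$ & $\eta/2$     & $+1$ & $1-\eta$ & $2\eta$\\
$A_3$ & $\eta/2$     & $-1$ & $1-\eta$ & $1$\\
$A_4$ & $(1-\eta)/2$ & $-1$ & $\eta$   & $\eta$\\
$A_5$ & $1/2-\eta$   & $+1$ & $1-\eta$ & $1-\eta$\\
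\bottomrule
\end{tabular}
\end{center}
Let $\cF$ be the set of all $f$ with $f(x)\in\{f_0(x),f_1(x)\}$ for every $x$.

\emph{The complexity is small.} The possible outputs are
$\eta<2\eta<1-\eta<1$. An interval selects a set $J$ of consecutive outputs,
and there are $11$ such sets, counting the empty one. Put
\[
W_i^J=\max\big(\sigma_i\one_{f_0(X_i)\in J},\
\sigma_i\one_{f_1(X_i)\in J}\big),
\qquad W^J=\frac1n\sum_{i=1}^nW_i^J .
\]
By the definition of $\cF$, we have $R\le\E\max_JW^J$. Given $X_i$, the mean of
$W_i^J$ is $1/2$ if its two indicators differ, and $0$ otherwise.

The indicators agree on $A_4$ and $A_5$. On $A_1,A_2,A_3$, the pairs
$\{f_0,f_1\}$ are the three pairs of adjacent outputs. As $J$ has only two
ends, it separates at most two of these pairs. So the indicators differ with
probability at most $\eta$, and $\E W^J\le\eta/2$. For fixed $J$ the $W_i^J$
are i.i.d.\ in $[-1,1]$, so $\operatorname{Var}W^J\le1/n$. Therefore
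\[
R\le\frac\eta2+\E\max_J|W^J-\E W^J|
\le\frac\eta2+\Big(\sum_J\operatorname{Var}W^J\Big)^{1/2}
\le\frac\eta2+\sqrt{\frac{11}n}.
\]

\emph{The deviation is large.} The sets $\{f_0=\eta\}$ and $\{f_0=1-\eta\}$
have mass $1/2$ each, and their proportions of positive labels are $\eta$ and
$1-\eta$. Thus $\cP g_{f_0,I}=0$ for every $I$.

Let $f_D\in\cF$ equal $f_1$ on the sampled points and $f_0$ elsewhere. Each
point has mass at most $1/(2n^2)$, so the sampled points have total mass at
most $1/(2n)$. The residuals $g_{f_D,I}$ and $g_{f_0,I}$ differ by at most $2$
on these points and agree elsewhere. Hence $c(f_D)\le1/n$.

Now take $I=(\eta,1-\eta]$ and $g=g_{f_1,I}$, which does not depend on $D$.
Since $f_D=f_1$ on the sample,
\[
\Delta\ge\cemp(f_D,D)-c(f_D)\ge\cP_ng-\frac1n .
\]
The residual $g$ equals $1-2\eta$ on $A_1\cup A_2$, equals $\eta$ on $A_5$, and
vanishes on $A_3\cup A_4$. So
\[
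\cP g=\eta(1-2\eta)+\Big(\frac12-\eta\Big)\eta=(3-6\eta)\frac\eta2 .
\]
By Chebyshev's inequality, $\cP_ng>\cP g-s$ with probability at least
$1-1/(ns^2)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

The only external result we need is the textbook Rademacher bound, a version of
which the original proof also uses. For any class $\cG$ of functions with
values in $[-1,1]$, with probability at least $1-\delta$,\footnote{Theorem~3.3
of Mohri et al.\ (2018) states that a $[0,1]$-valued class satisfies
$\sup_g(\cP g-\cP_ng)\le2\E_DR_D(\cG)+\sqrt{\ln(1/\delta)/(2n)}$ with
probability at least $1-\delta$. The two-sided form \eqref{eq:textbook} is that
statement for the classes $(1+\cG)/2$ and $(1-\cG)/2$, with $\delta/2$ for
each.}
\begin{equation}\label{eq:textbook}
\sup_{g\in\cG}|\cP g-\cP_ng|\le
2\,\E_DR_D(\cG)+\sqrt{\frac{2\ln(2/\delta)}n}.
\end{equation}

\begin{proof}
Let $\cG$ be the class of all residuals $g_{f,I}$ with $f\in\cF$. The triangle
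inequality for the supremum norm gives
$\Delta\le\sup_{g\in\cG}|\cP g-\cP_ng|$. By \eqref{eq:textbook}, it is enough
to show that $2R_D(\cG)\le3R_D(\cH)$ for every sample $D$.

Write $h=\one_{f\in I}$. Since $2\cdot\one_{y=1}=y+1$,
\[
2g_{f,I}\;=\;yh+(1-f)h-fh
\;=\;yh+\int_0^1h\one_{f\le t}\,dt-\int_0^1h\one_{f>t}\,dt .
\]
The functions $h$, $h\one_{f\le t}$ and $h\one_{f>t}$ all belong to $\cH$. So,
with $M(v)=\max_{h'\in\cH}\sum_iv_ih'(X_i)$, every $g\in\cG$ and every
$\sigma\in\{\pm1\}^n$ satisfy
\[
2\sum_{i=1}^n\sigma_i\,g(X_i,Y_i)\;\le\;
M\big((\sigma_iY_i)_i\big)+M(\sigma)+M(-\sigma).
\]
For uniform $\sigma$, each of the three arguments of $M$ is uniform on
$\{\pm1\}^n$, so each term on the right has mean $nR_D(\cH)$. Taking the
supremum over $g$ and averaging over $\sigma$ gives
$2R_D(\cG)\le3R_D(\cH)$, which proves \eqref{eq:main}.

For the last assertion, apply \eqref{eq:main} with a $\delta'<\delta$ for which
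the right side is still less than $\epsilon$.
\end{proof}

\subsection*{Proof of Claim~\ref{clm:recover}}

\begin{proof}
Let $\lambda=\sqrt{2\ln(8/\delta)/n}$. The right side of \eqref{eq:main} is at
most $3R+\lambda$, and $R\ge0$ because $0\in\cH$. Under the hypothesis of
\eqref{eq:proved}, we have $3R+\lambda\le4R+2\lambda<\epsilon$. Under the
hypothesis of \eqref{eq:printed} with $R\le\lambda$, we have
$3R+\lambda\le2R+2\lambda<\epsilon$. In both cases Theorem~\ref{thm:main}
applies.
\end{proof}

\subsection*{Proof of Claim~\ref{clm:monotone}}

\begin{proof}
We use a standard random walk estimate, as do Rossellini et al.\ (2025). Sort
the sample by the value of $f_0$. Each $h\in\cH$ then selects a run of
consecutive indices. With $S_k=\sum_{i\le k}\sigma_i$ for $0\le k\le n$,
\[
nR_D(\cH)\le\E\big[\max_kS_k-\min_kS_k\big]=2\,\E\max_kS_k .
\]
By the reflection principle,
$\Pr(\max_kS_k\ge a)\le2\Pr(S_n\ge a)=\Pr(|S_n|\ge a)$ for all integers
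$a\ge1$. Summing over $a$ gives $\E\max_kS_k\le\E|S_n|\le\sqrt n$. Hence
$R\le2/\sqrt n$, and Theorem~\ref{thm:main} gives the stated bound. Since
$2<\sqrt{2\ln8}$, Claim~\ref{clm:recover} gives \eqref{eq:printed}.
\end{proof}

\end{document}
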